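# One-pass sketches that tolerate repeats and background reduce to samplers, giving the optimal *k*-mer sketch exponent for random genomes

Claude

*Autonomous unpublished manuscript*

## Abstract

MinHash, FracMinHash and MaxGeomHash summarize a stream by keeping some of its items, although a sketch could be anything computable in small memory. We show that repeated items largely remove this freedom. Consider any one-pass algorithm with $s$ bits of memory, and $n$ independent items from a distribution $\mu$. Interleave these with suitably repeated copies of $\eta n$ unrelated items from $\mu$. The algorithm's final state is then reproduced, exactly in distribution, by an online sampler that keeps $O(\eta^{-1}s\log^5n)$ items in expectation and ignores the rest. For an arbitrary set in random order, with no unrelated items, $O(\sqrt{ns}\log^{5/2}n)$ items suffice.

We apply the first reduction to a uniformly random genome of length $n$ and a copy with substitution rate at most $p<3/4$. Each is observed through a stream of $k$-mers that covers at least 90% of its positions, with arbitrary repeats. For $C_p\log n\le k\le n^{o(1)}$ and $n^{-1/2+\Omega(1)}\le\varepsilon=o(1)$, estimating the rate within $\varepsilon$ from separately computed one-pass sketches takes
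$$n^{1+o(1)}(n\varepsilon^2)^{-1/\kappa}\ \text{ bits},\qquad \kappa=\log_3\frac{3-p}{1-p}.$$
A mergeable sampler attains this bound. In this model, polynomial sub-linear growth is therefore necessary and sufficient, with critical exponent $1-1/\kappa$.

**Keywords:** Random sampling, sketching, data streams, $k$-mers, MaxGeomHash, mutation rate, lower bounds.

## Introduction

Large sequence collections are routinely compared through small sketches of their $k$-mers. MinHash keeps a fixed number of $k$-mers (Broder 1997; Ondov et al. 2016), and FracMinHash keeps a fixed fraction (Irber et al. 2022). Hera, Koslicki, and Martínez (2026) recently filled the range in between. Their MaxGeomHash (MGH) and $\alpha$-MGH algorithms produce mergeable samples of size $\Theta(\log n)$ and $\Theta(n^\alpha)$ from a stream with $n$ distinct items, however often each item is repeated.

This leaves two questions. The first is whether a sample is the right kind of sketch. A counter, for instance, responds to every item and occupies only logarithmic space. The second is how fast a sketch must grow. The exponent $\alpha$ is chosen by the user, whose goal is usually a biological quantity such as average nucleotide identity (ANI).

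In this work, we address both. We prove that every one-pass algorithm behaves exactly like a sampler of nearly the same size, once independent input items are mixed with a small amount of heavily repeated background. The algorithm need not be mergeable, order-independent or based on hashing. We then use this reduction to find the optimal trade-off between sketch size and ANI error for random genomes under substitutions, up to factors $n^{o(1)}$. The optimum is attained by combining the geometric buckets of MGH with a bucket rule that tolerates mutations.

## Results

We first describe the model and earlier work, then the reduction to sampling, and then its consequences for mutation rates. All proofs are in Methods.

### A brief overview of streaming and sampling

**One-pass algorithms.** Items come from a finite universe $\mathcal D$. An *$s$-bit algorithm* ($s\ge1$) has at most $2^s$ states and updates its state on reading each item. Updates may use fresh coins and a free, read-only random seed $r$, which can hold hash functions shared between sketches. Running time is unrestricted. A sketch $S$ of sets is *mergeable* if, for each seed, $S(A\cup B)=\phi(S(A),S(B))$ for some function $\phi$.

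**Online samplers.** An *online sampler* has a random seed and reads a list $x_1,\dots,x_n$. It keeps the pair $(i,x_i)$ exactly when $x_i$ belongs to a *filter* $F_i\subseteq\mathcal D$. The filter is determined by $i$, the seed and the pairs kept earlier. The output is a function of the seed and the kept pairs.

An item that is not kept therefore leaves no trace. Replacing it by a blank $\bot$, which is never kept, gives the same output. FracMinHash has a constant filter. For MGH, the filter consists of the items that would currently enter their bucket. We count every item ever kept, including those that an implementation would later evict.

**Earlier work.** The closest structural result concerns streams with deletions, where algorithms can be replaced by linear sketches (Li, Nguyen, and Woodruff 2014). Khanna et al. (2025) sharpened this for problems invariant under rescaling of frequencies, and deduced polynomial space bounds. These reductions rely on deletions. Without deletions, mergeable sketches are known to have a filter description and to be insensitive to most single items (Pettie and Wang 2021; Dickens, Thaler, and Ting 2022). Those arguments assume order-independence, which fails even for Affirmative Sampling (Lumbroso and Martínez 2022). Jayaram, Woodruff, and Zhou (2024) design algorithms with few state changes for particular problems. Pagh, Stöckel, and Woodruff (2014) prove lower bounds on summaries for the particular problem of set intersection.

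Mutation rate estimators based on $k$-mers, sketches and reads have been analyzed by Blanca et al. (2022), Hera, Pierce-Ward, and Koslicki (2023), and Rathore and Kashyap (2026). These works study specified estimators, whereas we optimize over all one-pass sketches.

### Repeated background turns any one-pass algorithm into a sampler

Let $x=(x_1,\dots,x_n)$ be a list, and let $U$ be a list of $2H$ *background* items. In Methods we define a random *padded stream* $\mathcal Z(x,U)$ of length $O(nH^3)$. It contains every entry of $x$ once, in order, and every entry of $U$ at least once. Its arrangement depends only on $n$ and $H$, and not on the items or the algorithm.

**Theorem 1.** *Let $H\ge2$, and let $U$ consist of $2H$ independent draws from a distribution $\mu$ on $\mathcal D$. For every $s$-bit algorithm there is an online sampler, whose seed includes $r$ and $U$, with the following properties for every list $x$ and every value of $r$.*

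1. *Given $U$, the sampler's output has exactly the distribution of the algorithm's final state on $\mathcal Z(x,U)$.*
2. *For every $i$,*
$$\mathbb E\,\mu(F_i)\le 516\,\lceil2\log_2H\rceil^5\,\frac sH .$$

*In particular, if the $x_i$ are independent draws from $\mu$, each is kept with probability $O(s\log^5H/H)$.*

**Corollary 1.** *Consider two lists, each consisting of $n$ independent draws from $\mu$, with an arbitrary dependence between the lists. Pad each with its own independent background of $2H=\eta n$ items, where $\eta\le1$. Then the joint distribution of $r$ and the two $s$-bit sketches is reproduced exactly by two online samplers, each keeping $O(\eta^{-1}s\log^5n)$ items in expectation.*

This follows by applying Theorem 1 twice, with a common $r$ and otherwise independent seeds. It applies to every similarity measure and every estimator. Any accuracy that a one-pass sketch guarantees on such data, under arbitrary repeats and 1% background, is also achieved by a sample of nearly the same size.

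The rate $s/H$ is optimal up to logarithmic factors. Take $n=H$, let $\mu$ be uniform on $H^3$ items, and run bottom-$b$ MinHash with $b\le H$, so that $s=O(b\log H)$. Its final state contains $\Omega(b)$ input items in expectation. A sampler outputs a given input item without keeping it with probability at most $b/H^3$, so it must keep $\Omega(b)$ items.

Neither background nor independence is needed if we accept a larger sample.

**Theorem 2.** *For every $s$-bit algorithm and every $n\ge2$, there is an online sampler with the following property. Given any $n$-element set $A$ in uniformly random order, it keeps $O(\sqrt{ns}\log^{5/2}n)$ items in expectation. Its output is distributed as the algorithm's final state on a random stream, independent of $r$, of length $O(n^4)$, whose set of distinct items is exactly $A$.*

Thus any problem about sets that can be solved in $n^{o(1)}$ bits under arbitrary repeats can be solved, with the same success probability, by sampling $n^{1/2+o(1)}$ items online from a randomly ordered input.

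### Mutation rates of random genomes require polynomial sub-linear sketches

**Model and objective.** Let $X$ be uniform on $\{A,C,G,T\}^n$. Obtain $Y$ by changing each letter independently, with probability $q$, to a uniformly chosen different letter. The ANI is $1-q$, and $q=3/4$ gives unrelated genomes.

A *plan* is a list of starting positions of $k$-mers, in any order and with any repeats, containing at least $0.9n$ distinct positions. Each genome is streamed according to its own plan, chosen independently of the genomes and the seed. The two streams are sketched separately with a common seed. The estimator sees the seed and the two final states.

Let $s^*(n,k,p,\varepsilon)$ be the least $s$ for which some $s$-bit algorithm and estimator achieve $\mathbb P\{|\hat q-q|\le\varepsilon\}\ge2/3$ for all plans and all $q\in(0,p]$. Define
$$\kappa(p)=\log_3\frac{3-p}{1-p},\qquad \alpha^*(p)=1-\frac1{\kappa(p)} .$$
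From here on, $p\in(0,3/4)$ is fixed and $C_p\log n\le k\le n^{o(1)}$, where $C_p$ is a sufficiently large constant.

**Theorem 3.** *If $n^{-1/2+c}\le\varepsilon=o(1)$ for a constant $c>0$, then*
$$s^*(n,k,p,\varepsilon)=n^{\alpha^*(p)+o(1)}\,\varepsilon^{-2/\kappa(p)} .$$
*The upper bound is attained by a mergeable sampler. For mergeable sketches, the lower bound holds even when both complete $k$-mer sets are sketched.*

**The probe sampler.** Draw a uniformly random string of length $k$, the *probe*. For $1\le i\le\lfloor k/2\rfloor/4$, a $k$-mer has *class $i$* if its first $4i$ letters agree with the probe in exactly $3i$ places. A $k$-mer may have several classes or none. Bucket $i$ holds the $f_i$ smallest $k$-mers of class $i$ in a fixed total order, or all of them if there are fewer.

As in MGH, two sketches are merged by taking bucketwise unions and truncating. An evicted item never returns to its bucket, so exact frequency counts can be attached. The standard variant has $f_i=b$ and uses $O(k^2b)$ bits. The $\alpha$-variant has $f_i=\lceil9^{i\alpha/(1-\alpha)}\rceil$ and does not need to know $n$. Class $i$ has probability at most $9^{-i}$ (Lemma 3), so the $\alpha$-variant holds at most $\sum_i\min(f_i,n9^{-i})=O(n^\alpha)$ $k$-mers in expectation.

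**Corollary 2.** *Fix $\alpha\in(0,1)$.*

1. *If $\alpha>\alpha^*(p)$, then for all plans and all $q\in(0,p]$, the $\alpha$-variant has error at most $n^{-\kappa(p)(\alpha-\alpha^*(p))/2+o(1)}$ with probability $1-o(1)$.*
2. *If $\alpha<\alpha^*(p)$, there is a distribution of plans under which every $n^\alpha$-bit algorithm distinguishes rate $p$ from unrelated genomes with advantage $o(1)$.*

The freedom to choose plans matters here. If every position is streamed exactly once, the numbers of A's in $X$ and $Y$ have correlation $1-4p/3$, so one counter already gives a constant advantage. No lower bound valid for arbitrary functions of the genomes could therefore give part 2.

### Uniform random samples have a larger critical exponent

**Proposition 1.** *Sketch both complete genomes by keeping the $k$-mers whose value under a common, fully random hash function lies in a fixed set of measure $n^{\alpha-1+o(1)}$. If*
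$$\alpha<\alpha_0(p):=\min\Big\{\log_4\frac1{1-p},\ \frac12\Big\},$$
*then rate $p$ is distinguished from unrelated genomes with advantage $o(1)$. The same holds for $\alpha$-MGH. Moreover, $\alpha_0(p)>\alpha^*(p)$.*

| ANI $1-p$ | Optimal exponent $\alpha^*(p)$ | Lower bound $\alpha_0(p)$ for $\alpha$-MGH |
|---|---|---|
| 90% | 0.061 | 0.076 |
| 80% | 0.123 | 0.161 |
| 70% | 0.186 | 0.257 |

Table 1: Critical growth exponents in the random genome model.

## Discussion

Theorem 1 gives a reason for the prevalence of sampling among sketches of sets. An algorithm can notice an item that occurs once, amid heavily repeated items, only by attending to a small part of the universe. That part is its filter. Theorem 3 gives a reason for the growth law $n^\alpha$. In the random genome model, constant and logarithmic sketches eventually fail at every positive mutation rate, while linear sketches are unnecessary for consistent estimation.

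The results have limits. The simulating samplers need not be efficient or mergeable. The padded streams have very uneven coverage, so the lower bound for general algorithms concerns worst-case guarantees. The genome model has no indels or repeat families, and the factors $n^{o(1)}$ may dominate at present genome sizes. We report no experiments.

Two questions remain open. We do not know whether $\sqrt{ns}$ in Theorem 2 can be improved. We also do not know whether Theorem 3 holds for non-mergeable algorithms when both plans must cover every position.

## Methods

We write $\mathrm{TV}(P,Q)=\frac12\|P-Q\|_1$ and $\mathrm{hel}(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Information is measured in nats, so that $\mathrm{hel}^2\le\mathrm{KL}$.

### The padded stream

Put $d=\lceil2\log_2H\rceil\ge2$, $T=2^d$ and $\gamma=1/d$. Note that $(1-\gamma)^d\ge1/4$. Identify the *rounds* $1,\dots,T$ with the leaves of a complete binary tree of depth $d$, from left to right. Close each non-root node independently with probability $\gamma$. The resulting *pattern* is the set of leaves whose path from the root contains no closed node. This is fractal percolation (Mandelbrot 1974).

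An *epoch* with a list $D$ of $H$ active items and an extra item $x$ is formed as follows.

- Each active item receives an independent pattern and occurs in those rounds.
- The item $x$ occurs in one uniformly random round, or not at all if $x=\bot$.
- Each round lists its items in uniformly random order.

The stream $\mathcal Z(x,U)$ lists $U$ once and then has $n$ independently arranged epochs. Epoch $i$ has extra item $x_i$. Its active list $D_i$ consists of the entries of $U$ indexed by a fresh uniform $H$-subset $I_i$ of $\{1,\dots,2H\}$. The length is at most $2H+n(HT+1)=O(nH^3)$.

Fix $r$. Let $K^D_x(\sigma,\cdot)$ be the distribution of the state after an epoch started in state $\sigma$, and put
$$g(\sigma,D,x)=\mathrm{TV}\big(K^D_x(\sigma,\cdot),\,K^D_\bot(\sigma,\cdot)\big).$$
This does not depend on the order of $D$.

### A single occurrence is almost invisible

**Lemma 1.** *For every state $\sigma$ and all items $z_0,\dots,z_H$,*
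$$\frac1{H+1}\sum_{h=0}^H g\big(\sigma,(z_{h'})_{h'\ne h},z_h\big)\le\delta_0:=\frac{257\,d^5s}{H}.$$

The proof uses conditional information and cut-and-paste (Bar-Yossef et al. 2004). A direct application of these tools loses a square root. We avoid the loss by bounding a second difference, in the spirit of the small-advantage bound for disjointness of Braverman and Moitra (2013).

*Proof.* Give every $z_h$ an independent tree of coins $R_h$, and run the $T$ rounds from $\sigma$. Let $\Psi_h(\lambda)$ be the law of the final state when the pattern of $z_h$ is instead $\lambda$, which may be a fixed pattern or a distribution. The $h$-th term of the sum is
$$\tfrac12\Big\|\tfrac1T\sum_t\Psi_h(\{t\})-\Psi_h(\emptyset)\Big\|_1 .$$

For a leaf $t$, let $v_1,\dots,v_d=t$ be the non-root nodes on its path. Let $\nu_{t,1}$ be the law of the coins conditioned on $v_1,\dots,v_d$ being open. Let $\nu_{t,0}$ be their law conditioned on $v_1,\dots,v_{d-1}$ being open and $t$ closed.

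*Step 1: an occurrence added to a typical pattern is hidden.* Relative to the law of the coins, $\nu_{t,1}-\nu_{t,0}$ has density
$$\psi_t=\frac{\mathbf 1\{v_1,\dots,v_{d-1}\text{ open}\}}{(1-\gamma)^{d-1}}\left(\frac{\mathbf 1\{t\text{ open}\}}{1-\gamma}-\frac{\mathbf 1\{t\text{ closed}\}}{\gamma}\right).$$
Given the internal coins, the $\psi_t$ are independent and have mean zero. Also $\mathbb E\psi_t^2=(1-\gamma)^{-d}/\gamma\le4d$. By Cauchy–Schwarz and contraction of the $\ell_1$ norm,
$$\Big\|\tfrac1T\sum_t\big(\Psi_h(\nu_{t,1})-\Psi_h(\nu_{t,0})\big)\Big\|_1\le\sqrt{4d/T}\le\frac{2\sqrt d}H.\tag{1}$$
It now suffices to prove that, for each $t$,
$$\sum_h\big\|\Psi_h(\{t\})-\Psi_h(\emptyset)-\Psi_h(\nu_{t,1})+\Psi_h(\nu_{t,0})\big\|_1\le512\,d^5s.\tag{2}$$
Indeed, (1) and (2) bound the average in the lemma by $(256d^5s+\sqrt d)/H\le\delta_0$.

*Step 2: a short transcript.* Fix $t$, and let $B_j$ be the set of leaves in the subtree rooted at the sibling of $v_j$. The intervals $B_1,\dots,B_d,\{t\}$ partition the rounds. Let $\Pi$ list the states at the ends of these intervals. It includes the final state.

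Let $J_h$ be the first $j<d$ for which $v_j$ is closed in $R_h$, with $J_h=d$ if there is none. Each value of $J_h$ has probability at least $1/(4d)$. Given $J=(J_0,\dots,J_H)$, the trees $R_h$ remain independent, so
$$\sum_hI(\Pi;R_h\mid J)\le I(\Pi;R_0,\dots,R_H\mid J)\le(d+1)s\ln2\le2ds.\tag{3}$$

Given $J_h=j$, the pattern of $z_h$ is empty on $B_{j+1},\dots,B_d$. Its restrictions to $B_1,\dots,B_j$ are independent, and the restriction to $B_i$ has a law $\lambda_i$ that does not depend on $j$. The pattern contains $t$ exactly when $j=d$ and the coin at $t$ is open.

Now fix $h$ and the values $J_{-h}=(J_{h'})_{h'\neq h}$. For $0\le j\le d$ and $e\in\{0,1\}$, let $P_{j,e}$ be the law of $\Pi$ when the pattern of $z_h$

- has independent restrictions with laws $\lambda_1,\dots,\lambda_j$ on $B_1,\dots,B_j$,
- is empty on the remaining $B_i$, and
- contains $t$ exactly when $e=1$.

The inputs to different intervals are then independent. The probability of a transcript is thus a product of one transition probability per interval. Consequently there are nonnegative functions $a_j,b_e$ of the transcript such that
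$$P_{j,e}=a_j\,b_e.\tag{4}$$

*Step 3: four transcript laws are close.* Let $\iota_j$ be the mutual information between $\Pi$ and $R_h$, given $J_h=j$ and the fixed $J_{-h}$. Conditioning further on an event about $R_h$ of conditional probability at least $\gamma^2$ changes the law of $\Pi$ by at most $\iota_j/\gamma^2$ in KL divergence. It therefore changes it by at most $d\sqrt{\iota_j}$ in the distance hel.

For $j<d$, the law of $\Pi$ given $J_h=j$ is $P_{j,0}$. Conditioning on the sibling of $v_j$ being closed turns it into $P_{j-1,0}$. For $j=d$, call the law $P_*$. Conditioning on $t$ open, on $t$ closed, or on both $t$ and its sibling closed turns it into $P_{d,1}$, $P_{d,0}$ or $P_{d-1,0}$, respectively.

By the triangle inequality, $P_{0,0}$, $P_{d,0}$ and $P_{d,1}$ all lie within
$$\zeta=d\sum_{j=1}^d\sqrt{\iota_j}$$
of $P_*$. Equation (4) gives $P_{0,1}P_{d,0}=P_{0,0}P_{d,1}$ pointwise. Hence $\mathrm{hel}(P_{0,1},P_{d,0})=\mathrm{hel}(P_{0,0},P_{d,1})\le2\zeta$, and any two of these four laws are within $4\zeta$.

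*Step 4: the second difference is quadratically small.* By (4), summing over transcripts,
$$\begin{aligned}\|P_{0,1}-P_{0,0}-P_{d,1}+P_{d,0}\|_1&=\sum|a_d-a_0|\,|b_1-b_0|\\&\le\big\|(\sqrt{a_d}-\sqrt{a_0})(\sqrt{b_0}+\sqrt{b_1})\big\|_2\,\big\|(\sqrt{b_1}-\sqrt{b_0})(\sqrt{a_0}+\sqrt{a_d})\big\|_2 .\end{aligned}$$
Each norm is at most the sum of two distances from Step 3. The product is therefore at most $64\zeta^2\le64d^3\sum_j\iota_j$.

Project onto the final state and average over $J_{-h}$. The four laws become the four laws in (2), and $\mathbb E\sum_j\iota_j\le4d\,I(\Pi;R_h\mid J)$. Summing over $h$ and using (3) gives (2). ∎

### Proof of Theorem 1

**The sampler.** Its seed contains $r$, $U$, the sets $I_i$, and independent uniform variables for all the draws below. Draw $\sigma_0$ as the algorithm's state after reading $U$. At step $i$, abbreviate $K_x=K_x^{D_i}(\sigma_{i-1},\cdot)$. Draw $\tau\sim K_\bot$ and a uniform $\theta\in[0,1]$, and set
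$$F_i=\{x:\ K_x(\tau)<\theta K_\bot(\tau)\}.$$
If $x_i\notin F_i$, put $\sigma_i=\tau$. Otherwise keep $x_i$, and draw $\sigma_i$ from the normalized positive part of $K_{x_i}-K_\bot$. Output $\sigma_n$.

By induction, $\sigma_i$ is determined by the seed and the kept pairs, so this is an online sampler. Each step is the standard maximal coupling. Given the past and $D_i$, an item $x$ lies in $F_i$ with probability $g(\sigma_{i-1},D_i,x)$, and $\sigma_i$ has law
$$\min(K_{x_i},K_\bot)+(K_{x_i}-K_\bot)_+=K_{x_i}.$$
Given $U$ and the $I_i$, the epochs are independent. The algorithm's states between epochs therefore form the same Markov chain, which proves part 1.

**The filter size.** The state $\sigma_{i-1}$ may carry information about $U$, so Lemma 1 does not apply directly to a fresh item. We apply it to the inactive half of $U$, and transfer the bound by an Occam argument (Blumer et al. 1987). By Jensen's inequality, for variables $Y_\sigma$ indexed by states,
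$$\mathbb Ee^{Y_\sigma}\le1\text{ for all }\sigma\quad\Longrightarrow\quad\mathbb E\max_\sigma Y_\sigma\le s\ln2\le s.\tag{5}$$

Let $V$ be the list of the $H$ entries of $U$ outside $I_i$, and put
$$G(\sigma)=\mathbb E_{x\sim\mu}\,g(\sigma,D_i,x),\qquad G_V(\sigma)=\frac1H\sum_{v\in V}g(\sigma,D_i,v).$$
The set $I_i$ is independent of $(U,\sigma_{i-1})$. Adding a uniform outside index to $I_i$ gives a uniform $(H+1)$-subset with a uniformly marked element. Lemma 1 therefore gives
$$\mathbb E\,G_V(\sigma_{i-1})\le\delta_0.\tag{6}$$

Next, condition only on $I_i$ and $D_i$. The entries of $V$ are independent draws from $\mu$. Since $e^{-y}\le1-y/2$ on $[0,1]$, each fixed $\sigma$ satisfies
$$\mathbb E\exp\big(H(G(\sigma)/2-G_V(\sigma))\big)\le1.$$
By (5) and (6),
$$\mathbb E\,G(\sigma_{i-1})\le2\delta_0+2s/H\le516\,d^5s/H.\tag{7}$$
The left side equals $\mathbb E\mu(F_i)$. ∎

### Proof of Theorem 2

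Put $H=\lceil\sqrt{ns}\,\log_2^{5/2}n\rceil$. If $2H\ge n$, keep every item and run the algorithm on them. Otherwise keep the first $2H$ items, use them as $U$, and run the sampler above on the rest. The simulated stream has the required properties.

Consider an item $x_i$ with $i>2H$. Let $D$ and $V$ be the active and inactive halves of $U$ in its epoch, and let $\sigma$ be the preceding state. Let $W=\{x_i,\dots,x_n\}$. Write $G$, $G_V$ and $G_W$ for the averages of $g(\cdot,D,x)$ over $x$ in $A\setminus D$, $V$ and $W$. Given the past, $x_i$ is uniform in $W$, so it is kept with probability $\mathbb E G_W(\sigma)$.

Given $D$ and its indices, each of $V$ and $W$ is a uniform subset of $A\setminus D$ of its size. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement (Hoeffding 1963, Theorem 4). Thus (6) and (7) hold as before.

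Similarly, $e^y\le1+2y$ on $[0,1]$ gives $\mathbb E\exp(|W|(G_W-2G))\le1$ at each fixed state. By (5),
$$\mathbb E\,G_W(\sigma)\le2\,\mathbb E\,G(\sigma)+s/|W|.$$
Summing over $i$, the expected number of items kept is $2H+O(nsd^5/H+s\log n)$. Since $s\le n$ in this case, the claim follows. ∎

### From sensitivity to information about the mutation rate

Let $X,Y$ have length $m\ge2$. Suppose that, given $(X,Y)$, sketches $M$ and $M'$ are drawn independently from laws $\Phi(\cdot|X)$ and $\Phi'(\cdot|Y)$. For each position $j$, choose any $\Phi_j(\cdot|x)$ that does not depend on the letter $x_j$, and put
$$w_j(x)=\mathrm{TV}\big(\Phi(\cdot|x),\Phi_j(\cdot|x)\big).$$
Define $w_j'$ likewise. Let $\mathcal L_q$ be the law of $(M,M')$ at rate $q$.

**Lemma 2.** *There is an absolute constant $C$ such that, for $0<q_0<q_1\le3/4$,*
$$\mathrm{TV}(\mathcal L_{q_0},\mathcal L_{q_1})\le C\int_{q_0}^{q_1}\Big(\ln m\sum_j\mathbb E_q\big[w_j(X)w'_j(Y)\big]+\frac1m\Big)^{1/2}\frac{dq}q .$$

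The proof reduces to independent inputs, an idea used for correlation estimation by Hadar et al. (2019). It then adapts the level-1 inequality (O'Donnell 2014, Chapter 5).

*Proof.* Put $\rho=1-4q/3$. Each position is *copied* with probability $\rho$. Otherwise it is *free*, and its two letters are independent and uniform. Let $\mathcal C$ record the copied positions and their letters. Given $\mathcal C$, the pairs $(X,M)$ and $(Y,M')$ are independent.

Identify the alphabet with $\mathbb Z_2^2$, and let $\chi$ range over its three nontrivial characters. The joint law of one position is $\frac1{16}(1+\rho\sum_\chi\chi(x)\chi(y))$. Let $\xi=(\chi(X_j))$ and $\xi'=(\chi(Y_j))$, indexed by pairs $a=(j,\chi)$ with $j$ free. For any function $F(M,M')$ with $|F|\le1$, the product rule gives
$$\frac d{d\rho}\mathbb EF=\frac{\mathbb E[F\langle\xi,\xi'\rangle]}{1-\rho}.\tag{8}$$

Condition on $\mathcal C$. Put $u=\mathbb E[\xi\mid M]$ and $\Gamma=\mathbb E\,uu^{\top}$, and define $u',\Gamma'$ likewise. By independence,
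$$\big(\mathbb E[F\langle\xi,\xi'\rangle]\big)^2\le\mathbb E\langle u,u'\rangle^2=\sum_{a,b}\Gamma_{ab}\Gamma'_{ab}\le\sum_a\|\Gamma_a\|_2\|\Gamma'_a\|_2,\tag{9}$$
where $\Gamma_a=\mathbb E[u_a\xi]$ is row $a$ of $\Gamma$.

For a unit vector $v$ we have $\mathbb E\langle v,\xi\rangle^2=1$. Hoeffding's inequality gives $\mathbb P\{|\langle v,\xi\rangle|>L\}\le2e^{-L^2/6}$. Take $L^2=6\ln(2m^4)$, and split $\mathbb E[u_a\langle v,\xi\rangle]$ according to this event. Since $|u_a|\le1$, we obtain
$$\|\Gamma_a\|_2\le\min\{1,\ L\,\mathbb E|u_a|+m^{-2}\}.$$
Because $\Phi_j$ ignores $X_j$, and $\chi(X_j)$ has mean zero,
$$\mathbb E|u_a|=\sum_\sigma\big|\mathbb E\big[\chi(X_j)\big(\Phi(\sigma|X)-\Phi_j(\sigma|X)\big)\big]\big|\le2\,\mathbb Ew_j(X).$$
The same bounds hold for $\Gamma'$. Hence (9) is at most
$$12L^2\sum_j\mathbb E[w_j\mid\mathcal C]\,\mathbb E[w'_j\mid\mathcal C]+\frac6m .$$
By conditional independence, its average over $\mathcal C$ is $12L^2\sum_j\mathbb E_q[w_jw_j']+6/m$. Apply Jensen's inequality and integrate (8), using $|d\rho|/(1-\rho)=dq/q$. ∎

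We combine this with the sharp hypercontractive inequality of Latała, Oleszkiewicz and Wolff (Wolff 2007; O'Donnell 2014, Theorem 10.18). Let $N_\vartheta$ be the noise operator that retains each letter with probability $\vartheta$ and otherwise resamples it. For a uniform four-letter alphabet, strings of any length, and $1/2<a<1$, the inequality states that
$$\|N_\vartheta f\|_2\le\|f\|_{1/a}\qquad\text{when}\qquad\vartheta^2=\frac{\sinh((1-a)\ln3)}{\sinh(a\ln3)} .$$
For $a=\kappa(q)/2$, the ratio equals $(3-3^{\kappa(q)-1})/(3^{\kappa(q)}-1)=1-4q/3$. So for functions $w,w'$ with values in $[0,1]$,
$$\mathbb E_q[w(X)w'(Y)]=\langle N_\vartheta w,N_\vartheta w'\rangle\le(\mathbb Ew\cdot\mathbb Ew')^{\kappa(q)/2}.\tag{10}$$

Suppose that all $\mathbb Ew_j$ and $\mathbb Ew_j'$ are at most $\delta\le1$. Since $\kappa$ is increasing, Lemma 2 and (10) give
$$\mathrm{TV}(\mathcal L_{q_0},\mathcal L_{q_1})\le C\,\ln\frac{q_1}{q_0}\,\Big(m\,\delta^{\kappa(q_0)}\ln m+\frac1m\Big)^{1/2}.\tag{11}$$

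### Lower bounds in Theorem 3 and Corollary 2

We show that (11) applies, for every seed $r$, with $m=\Theta(n)$ and $\delta\le s\,n^{-1+o(1)}$.

**Arbitrary one-pass algorithms.** Cut the positions into $R=\lfloor n/(40k)\rfloor$ disjoint *reads* of length $40k$, and put $H=\lfloor R/80\rfloor$. Reserve $2H$ reads for the stream of $X$ only, and another $2H$ for the stream of $Y$ only. The remaining reads are shared. They contain at least $0.95R\cdot39k\ge0.9n$ starting positions of $k$-mers when $n$ is large.

Treat a read as one item, processed by feeding its $k$-mers to the algorithm in order. Stream each genome as the padded stream of its shared reads, with its reserved reads as background. Arrange the two streams independently. The arrangements do not depend on the letters, so this defines a distribution of plans.

The two backgrounds are uniform, and independent of each other and of the shared reads. Thus Theorem 1 applies with $\mu$ uniform on reads, and Lemma 2 applies to the shared letters. Let $\Phi_j$ be the law of the sampler's output when the read containing $j$ is replaced by $\bot$. This replacement changes nothing unless that read is kept. Therefore $\mathbb Ew_j=O(sk\log^5n/n)$, and likewise for $w'_j$.

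**Mergeable sketches of complete $k$-mer sets.** Let $\Phi_j$ output the sketch of the $k$-mers at locations that do not cover $j$. Say that a state $\sigma$ *absorbs* a $k$-mer $z$ if $\phi(\sigma,S(\{z\}))=\sigma$. Then $S(B)$ absorbs every member of $B$. If $S(B)$ absorbs $z$ and $B\subseteq A$, then
$$S(A\cup\{z\})=\phi(S(A),S(B\cup\{z\}))=\phi(S(A),S(B))=S(A).$$

Choose $R'=\lfloor n/(2k)\rfloor-2$ disjoint windows of length $2k$ that avoid the $k$-mers covering $j$. Let $B$ be the set of $k$-mers in these windows. Let $\omega(\sigma)$ be the probability that a uniform string of length $2k$ contains a $k$-mer not absorbed by $\sigma$. A fixed $\sigma$ absorbs all of $B$ with probability $(1-\omega(\sigma))^{R'}$. Hence $\mathbb Ee^{R'\omega(S(B))}\le2^s$, and so $\mathbb E\,\omega(S(B))\le s/R'$.

The $k$-mers covering $j$ lie in a window of length less than $2k$ that is independent of $B$. It follows that $\mathbb Ew_j\le s/R'=O(sk/n)$.

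**Conclusion.** In both cases the bound (11) is uniform in $r$, so it also holds when $r$ is observed. An estimator with error $\varepsilon$ and success probability $2/3$ forces total variation at least $1/3$ between $q_0=p-3\varepsilon$ and $q_1=p$. By (11),
$$\varepsilon^2\,n\,\delta^{\kappa(p-3\varepsilon)}\ln n=\Omega(1).$$
Since $\kappa(p-3\varepsilon)\to\kappa(p)$, we obtain $s\ge n^{1-o(1)}(n\varepsilon^2)^{-1/\kappa(p)}$. This is the lower bound in Theorem 3.

For part 2 of Corollary 2, take $q_0=p$ and $q_1=3/4$. Then $m\delta^{\kappa(p)}\le n^{\kappa(p)(\alpha-\alpha^*(p))+o(1)}$, so (11) tends to zero. ∎

### Upper bounds in Theorem 3 and Corollary 2

Sets defined by letter statistics are the classical near-extremal sets for inequalities such as (10) (Ahlswede and Gács 1976; Yu, Anantharam, and Chen 2021). Selection by closeness to a random string also appears in near-neighbor search (Dubiner 2010) and in LexicHash (Greenberg, Ravi, and Shomorony 2023). Here, agreement in three quarters of the places gives the optimal exponent for every mutation rate at once.

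**Lemma 3.** *A $k$-mer has class $i$ with probability at most $9^{-i}$. The $k$-mers of $X$ and $Y$ at a given position both have class $i$ with probability at least $9^{-\kappa(q)i}/(640i^3)$, for every probe.*

*Proof.* The first probability is $9^{-i}\,\mathbb P\{\mathrm{Bin}(4i,3/4)=3i\}$.

For the second, the indicators that the two letters at a position match the probe have law
$$(P_{11},P_{10},P_{01},P_{00})=\tfrac14(1-q,\ q,\ q,\ 3-q).$$
Let $Q$ be this law with $P_{11}$ and $P_{00}$ exchanged. When both $k$-mers have class $i$, the counts of the four outcomes satisfy $n_{11}-n_{00}=2i$. The probability of this event is therefore $((1-q)/(3-q))^{2i}=9^{-\kappa(q)i}$ times its probability under $Q$.

Under $Q$, the first match count is $\mathrm{Bin}(4i,3/4)$. It equals its mode $3i$ with probability at least $1/(4i+1)$. Given this, $n_{10}\sim\mathrm{Bin}(3i,q/3)$ and $n_{01}\sim\mathrm{Bin}(i,q)$ are independent, and it suffices that both equal $\lfloor iq\rfloor$.

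A $\mathrm{Bin}(N,\theta)$ variable with $\theta\le3/4$ has a mode at $\lfloor N\theta\rfloor$ or at the next integer. The ratio of the first of these two probabilities to the second is at least $1-\theta\geq1/4$. So the variable equals $\lfloor N\theta\rfloor$ with probability at least $1/(4(N+1))$. Finally, $16(4i+1)(3i+1)(i+1)\le640i^3$. ∎

**The estimator.** The *witness* of a $k$-mer consists of its letters $\lfloor k/2\rfloor+1,\dots,k-1$. Two $k$-mers *match* if their witnesses agree in at least a fraction $(5/4-p)/2$ of places. Choose the first $i$ for which bucket $i$ holds fewer than $f_i$ items in both sketches. Among the matching pairs from these two buckets, output the fraction whose last letters differ. If there is no such bucket or pair, output $0$.

**False matches.** For witnesses at different positions of $X$ and $Y$, the number of agreements is binomial with parameter $1/4$. To see this, expose the comparisons from left to right. Each involves a letter at a position not used before. By Hoeffding's inequality and a union bound, for $C_p$ large no such pair matches, with probability $1-o(1)$. On this event, matching pairs correspond one-to-one to positions.

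**True matches.** Fix the probe. At least $0.8n$ positions occur in both plans. For such a position $j$, let $E_{ij}$ indicate that its two $k$-mers both have class $i$ and match. Let $e_j$ indicate that their last letters differ. Put
$$N_i=\sum_jE_{ij},\qquad Z_i=\sum_jE_{ij}(e_j-q),\qquad \mu_i=\mathbb EN_i.$$
Aligned witnesses match with probability at least $1/2$, independently of the classes. Lemma 3 then gives $\mu_i=\Omega(n9^{-\kappa(p)i}/k^3)$.

Indicators at distance $k$ or more are independent, so $\mathbb V[N_i]\le2k\mu_i$. The variable $e_j$ is independent of $E_{ij}$ and of all earlier summands of $Z_i$, so $\mathbb EZ_i^2\le\mu_i$. By Chebyshev's inequality, with probability $1-o(1)$,
$$|N_i-\mu_i|\le k^2\sqrt{\mu_i}\quad\text{and}\quad|Z_i|\le k^2\sqrt{\mu_i}\qquad\text{for all }i.$$
The chosen buckets contain every streamed $k$-mer of their class. If $\mu_i\ge4k^4$, then $N_i\ge\mu_i/2$, and the error is $|Z_i|/N_i\le2k^2/\sqrt{\mu_i}$. For smaller $\mu_i$ this error bound is trivial.

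**The chosen level.** Let $i^*$ be the first level with $f_i9^i\ge kn$. It exists when $C_p$ is large. By Markov's inequality, both buckets at level $i^*$ are below capacity with probability at least $1-2/k$. The chosen level is then at most $i^*$.

For the standard variant with $b\le n$, we have $9^{i^*}\le9kn/b$. The same holds for the $\alpha$-variant with $b=n^\alpha$. In both cases, with probability $1-o(1)$,
$$|\hat q-q|\le k^{O(1)}\big(n\,(b/n)^{\kappa(p)}\big)^{-1/2}.$$
Taking $b=k^{O(1)}\,n\,(n\varepsilon^2)^{-1/\kappa(p)}$, which is at most $n$ for large $n$, completes the proof of Theorem 3. Taking $b=n^\alpha$ gives part 1 of Corollary 2. ∎

### Proof of Proposition 1

Let $\pi=n^{\alpha-1+o(1)}$ be the sampling rate. Apply Lemma 2 for each hash function, with $\Phi_j$ omitting the $k$-mer locations that cover $j$. Then $w_j=0$ unless one of these $k$-mers is kept.

A $k$-mer of $X$ equals a $k$-mer of $Y$ with probability $(1-q)^k$ if they are aligned, and $4^{-k}\le(1-q)^k$ otherwise. Averaging over the hash function gives, for $p\le q\le3/4$,
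$$\sum_j\mathbb E_q[w_jw'_j]\le nk^2\big(\pi(1-p)^k+\pi^2\big).$$
Since $4^k\ge n$, this is $n^{-\Omega(1)}$ when $\alpha<\alpha_0(p)$. Lemma 2 and Jensen's inequality prove the first claim.

Now consider $\alpha$-MGH, whose bucket $i$ covers a hash interval of length $2^{-i}$ and has capacity $f=\lfloor2^{i\alpha/(1-\alpha)}\rfloor$. Each genome has $\Omega(n/k)$ distinct $k$-mers with probability $1-o(1)$, because its non-overlapping $k$-mers are independent and uniform. By Chernoff bounds, with probability $1-o(1)$ every bucket retains only hashes from its top subinterval of length $\min\{2^{-i},O(k(f+\log n)/n)\}$. These lengths sum to $n^{\alpha-1+o(1)}$. The sketch can therefore be computed, with probability $1-o(1)$, from a sample of the kind just considered.

Finally, apply (10) to the indicator of a single letter. This gives $(1-p)/4\le4^{-\kappa(p)}$. Hence $\alpha^*(p)<\kappa(p)-1\le\log_4\frac1{1-p}$. Also $\alpha^*(p)<1/2$, because $\kappa(p)<2$. ∎
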